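\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}

\title{Orderings that give modified incomplete Cholesky a polylogarithmic
condition number for Dirichlet Laplacians on quasi-uniform meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The modified incomplete Cholesky factorization without fill, MIC(0),
replaces a matrix by a product of sparse triangular factors with the same
row sums. Its only free parameter is the ordering of the unknowns. For a
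discrete Laplacian with $N$ points per direction, the classical bound for
the preconditioned condition number is $O(N)$. We prove that a suitable
ordering gives $O((\log N)^{62d})$ in every dimension $d\ge2$, with no
change to the algorithm.

The result holds for weighted graph Laplacians with Dirichlet conditions on
any subset of a ball of radius $N$. The graph must have bounded degree and
be quasi-isometric to $\Z^d$, and the weights must lie between two positive
constants. The ordering may depend on the matrix. Preservation of the row
sums is essential: for the unmodified factorization on a cube, every
ordering gives a condition number of order at least $N^2$. The result is
asymptotic, and its constants are too large for practical use.
\end{abstract}

\begin{keyword}
Incomplete factorization \sep Ordering \sep Near null-space \sep
Spectral equivalence \sep Random walk
\end{keyword}

\end{frontmatter}

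\section{Introduction}

We study how much can be gained by renumbering the unknowns before an
incomplete factorization. Jhurani~\cite{Jhurani} argues that a sparse
substitute for a matrix should be exact on the null-space and accurate on
the near null-space, because it is the inverse that will be applied. He
selects the entries of the substitute by optimization, as Greenbaum and
Rodrigue~\cite{GR} had done with a different objective. A classical method
follows the same principle without optimization and returns the substitute
in factored form. This is MIC(0), which discards all fill while preserving
the action of the matrix on the constant vector~\cite{DKR,Gustafsson}. We
ask how close to spectral equivalence this one constraint can bring us.

We have three objectives. First, the algorithm must remain the standard one,
with no added fill, diagonal shift, or tuned entries. Second, the condition
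number should grow only like a power of the logarithm of the problem size.
Third, the result should cover unstructured quasi-uniform meshes, irregular
domains, and rough coefficients of bounded contrast.

Our main contribution is an ordering that achieves all three for weighted
graph Laplacians with Dirichlet conditions (Theorem~\ref{thm:main}). With
it, conjugate gradients preconditioned by MIC(0) needs a polylogarithmic
number of iterations for a fixed accuracy. The operation count of an
iteration is the same as for any other ordering.

For the model problem with $N$ points per direction, the bound $O(N)$ goes
back to~\cite{DKR,Gustafsson}, where a small diagonal perturbation is used.
The unperturbed method is analyzed in~\cite{Beauwens,Bern}. Duff and
Meurant~\cite{DM} compared many orderings experimentally, and later work is
surveyed in~\cite{Benzi}. To our knowledge, no ordering was known to give
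$o(N)$ for MIC(0), even for the five-point Laplacian. Better bounds are
known when fill between distant unknowns is admitted. Repeated red-black
elimination gives a small power of $N$~\cite{Brand,Notay}, and sparsified
Cholesky factorization gives a bounded condition number with linearly many
non-zeros~\cite{LPS}. Another line of work keeps the pattern but optimizes
or learns the entries; see~\cite{GR,Trifonov}.

The proof views an ordering as a directed random walk. We design a walk that
spreads over a distance nearly proportional to the elapsed time, and then
realize it by an ordering. Several classical ideas enter. The formula for
the error of MIC(0) is standard~\cite{Gustafsson,Bern}. The description of a
martingale by polygons inscribed in one another is due to Chacon and
Walsh~\cite{CW}. We also use the duality of monotone chains~\cite{Siegmund},
the variation diminishing property~\cite{Karlin}, and simulation of a
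prescribed probability by repeated coin tosses, as in~\cite{KY}.

The exponent in our bound is large, and we have not tried to optimize it. We
report no numerical experiments. We do not treat Neumann conditions,
strongly graded meshes, or coefficients of unbounded contrast.

The paper is arranged as follows. Section~\ref{sec:problem} states the
result and reduces it to an inequality for a walk. Section~\ref{sec:mesh}
constructs the transition probabilities, and Section~\ref{sec:bounds} proves
the inequality for them. Section~\ref{sec:order} constructs the ordering.

\section{An ordering problem for incomplete factorization}
\label{sec:problem}

\subsection{Notation}

Norms without subscripts are $\ell^2$ norms and the induced operator norms.
We write $X\preceq A$ if $A-X$ is positive semi-definite. The letters $C$
and $c$ denote positive constants that depend only on the integers $d\ge2$
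and $\chi\ge2$ in the next definition.

\begin{definition}
A \emph{mesh graph} is a graph $G=(V,E)$ with degrees at most $\chi$, edge
weights $a_{xy}\in[1/\chi,\chi]$, and a map $\iota:\Z^d\to V$ such that
\[
\chi^{-1}|z-z'|_1-\chi\le\dist(\iota z,\iota z')\le\chi|z-z'|_1
\]
and every vertex is within distance $\chi$ of $\iota(\Z^d)$. Here $\dist$ is
the unweighted graph distance.
\end{definition}

Examples are $\Z^d$ itself and the edge graph of any shape-regular
quasi-uniform triangulation of $\R^d$, with any weights in the stated range.

Let $\Omega\subset V$ be finite, and extend vectors $u\in\R^\Omega$ by zero.
Given numbers $\mu_x\ge0$, the symmetric input matrix $A$ is defined by
\begin{equation}
\label{eq:A}
u^TAu=\mathcal E(u)+\sum_{x\in\Omega}\mu_xu(x)^2,\qquad
\mathcal E(u):=\sum_{xy\in E}a_{xy}(u(x)-u(y))^2 .
\end{equation}

\subsection{The factorization and the main result}

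Fix an ordering of $\Omega$. When $x$ is eliminated, denote its pivot by
$D_x$ and the other entries in its row by $-\tilde a_{xy}$. Exact
elimination subtracts $\tilde a_{xy}\tilde a_{xy'}/D_x$ from entry $(y,y')$.
If $y$ and $y'$ are distinct and not adjacent, MIC(0) subtracts this number
from entry $(y,y)$ instead. The output is
\[
X=(D-L)D^{-1}(D-L^T),
\]
where $D$ holds the pivots and $L_{yx}=\tilde a_{xy}$ for $y$ later than $x$.

\begin{theorem}
\label{thm:main}
Let $G$ be a mesh graph, let $\Omega$ lie in a ball of radius $N\ge3$, and
let $A$ be given by~\eqref{eq:A}. There is an ordering of $\Omega$ for which
MIC(0) has positive pivots and
\[
X\preceq A\preceq C(\log N)^{62d}\,X .
\]
If $G$ has no triangles, as when $G=\Z^d$, one ordering of the ball gives
this bound for all its subsets $\Omega$ and all $\mu\ge0$.
\end{theorem}

\subsection{A random walk associated with an ordering}

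Call an orientation of $G$ \emph{admissible} if it is acyclic and every
vertex has an outgoing edge. Order $\Omega$ so that $x$ precedes $y$
whenever $x\to y$. Put $\tilde a=a$ on the edges not contained in $\Omega$,
and define
\[
s_x:=\sum_{x\to y}\tilde a_{xy},\qquad
p(x,y):=\frac{\tilde a_{xy}}{s_x},\qquad
f(x):=u(x)-\sum_{x\to y}p(x,y)u(y).
\]
The numbers $p(x,y)$ are the transition probabilities of a directed walk.

\begin{lemma}
\label{lem:walk}
The following hold for every admissible orientation.
\begin{enumerate}[(a)]
\item $D_x\ge s_x>0$ and $a_{xy}\le\tilde a_{xy}\le\chi^2$. In particular
$p(x,y)\ge\chi^{-4}$ for $x\to y$.
\item For fixed $A$, the probabilities $p(x,\cdot)$ depend only on the
orientation of the edges that meet $x$ or a vertex from which $x$ can be
reached.
\item $u^TAu\ge u^TXu\ge\sum_{x\in V}s_xf(x)^2+\sum_{x\in\Omega}\mu_xu(x)^2$.
\end{enumerate}
\end{lemma}

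\begin{proof}
By induction, each reduced matrix has non-positive off-diagonal entries and
non-negative row sums. Indeed, eliminating $x$ adds $\tilde a_{xy}/D_x$
times the row sum of $x$ to that of $y$, so row sums do not decrease. The
initial row sum of $x$ is at least the weight of its edges to
$V\setminus\Omega$, which gives $D_x\ge s_x$. The remaining edge weights do
not decrease. Their sum in row $y$ loses $\tilde a_{xy}$ and gains at most
as much, so it never exceeds $\chi^2$. This proves (a).

Row $x$ changes only when some $z\to x$ is eliminated, and the change is
determined by the pivot row of $z$. Induction gives (b).

Each discarded pair $\{y,y'\}$ contributes
$\tilde a_{xy}\tilde a_{xy'}(u(y)-u(y'))^2/D_x$ to $u^T(A-X)u$. Thus
$X\preceq A$, and the two matrices have equal row sums. Define $\tilde A$
by~\eqref{eq:A} with $\tilde a$ in place of $a$. Then $\tilde A-X$ has zero
row sums and the same off-diagonal entries as $-LD^{-1}L^T$. Using
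$D_x\ge s_x$ and adding non-negative terms, we get
\begin{align*}
u^T(\tilde A-X)u
&\le\sum_{x\in V}\frac{s_x}{2}\sum_{y,y'}p(x,y)p(x,y')(u(y)-u(y'))^2\\
&=\sum_{xy\in E}\tilde a_{xy}(u(x)-u(y))^2-\sum_{x\in V}s_xf(x)^2 .
\end{align*}
This is the second inequality in (c).
\end{proof}

It therefore suffices to find an admissible orientation for which
\begin{equation}
\label{eq:goal}
\mathcal E(u)\le C(\log N)^{62d}\norm{f}^2
\end{equation}
whenever $u$ is supported in the ball. The boundary of $\Omega$ needs no
further treatment.

\subsection{Rationale for preserving the row sums}

The following elementary observation shows that no ordering helps the
unmodified factorization IC(0), which discards fill without compensation.

\begin{proposition}
Let $A$ be the standard Dirichlet Laplacian on $\{1,\dots,N\}^d$. For every
ordering, the IC(0) output $X_0$ satisfies
$\lambda_{\max}(X_0^{-1}A)/\lambda_{\min}(X_0^{-1}A)\ge cN^2$.
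\end{proposition}

\begin{proof}
We may assume that $N$ is large. The pivots are positive~\cite{MV} and at
most $2d$. The grid has no triangles, so
\[
u^TX_0u=u^TAu+\sum_xD_x^{-1}\sum_{y\ne y'}u(y)u(y'),
\]
where $y,y'$ run over the later neighbors of $x$. Choose $u\ge0$ equal to
one on a central cube $S$ of side $\lfloor N/2\rfloor$, with
$u^TAu\le CN^{d-2}$. If $x\in S$ has $k_x$ later neighbors in $S$, counting
edges gives
\[
\sum_{x\in S}k_x(k_x-1)\ge\sum_{x\in S}(k_x-1)=(d-1-o(1))|S|.
\]
Hence $u^TX_0u\ge cN^2u^TAu$. On a coordinate vector the two forms agree.
\end{proof}

\section{A moving mesh algorithm to compute the transition probabilities}
\label{sec:mesh}

\subsection{Overview of the algorithm}

We build a walk on $\Z^d$ from $m:=d-1$ one-dimensional walks. Each comes
from linear interpolation between successive meshes of the real line. From
time to time the mesh is pinched, so that a long interval is covered by few
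cells. A walker that meets such a cell is unlikely to end at any one node of
a finer mesh. We schedule pinches at all scales, often enough to spread the
walk and rarely enough to keep the time average of the cell sizes small.

Let $T$ be a sufficiently large integer, depending on $d$, and put
\[
M:=\lceil\log^4T\rceil,\qquad K:=\lceil\log T/\log M\rceil,\qquad
\beta:=\lceil C_0\log(eT)\rceil,
\]
where $C_0$ is the absolute constant in Lemma~\ref{lem:pinch}. Then
\begin{equation}
\label{eq:param}
M^{K-1}\le T\le M^K,\qquad K^2\beta\log M=o(M).
\end{equation}

\subsection{Definition of a pinch}

A bound on a second derivative will mean a Lipschitz bound on the first.
Taylor's formula gives Glaeser's inequality:
\begin{equation}
\label{eq:glaeser}
R\ge0\text{ and }|R''|\le H\text{ on }\R\quad\Longrightarrow\quad
|R'|^2\le2HR .
\end{equation}

\begin{definition}
A \emph{mesh} is an increasing $C^1$ bijection $Z$ of $\R$ whose
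\emph{width} $w:=1/Z'$ lies between two positive constants. It is
\emph{$\lambda$-regular} if $|(w^2)''|\le\lambda^{-2}$.
\end{definition}

By~\eqref{eq:glaeser}, a $\lambda$-regular mesh has $|w'|\le1/\lambda$. Let
$Z$ be $r$-regular and let $S$ be a fixed periodic function with bounded
second derivative. The first two derivatives of $S(Z/r)$ are $O(1/(rw))$ and
$O(1/(rw)^2)$. With~\eqref{eq:glaeser}, the product rule gives
\begin{equation}
\label{eq:product}
0\le R\le Hr^2w^2,\quad|R''|\le H\quad\Longrightarrow\quad
|(R\,S(Z/r))''|\le C_SH .
\end{equation}

\begin{lemma}
\label{lem:pinch}
Let $r\ge1$, let $Z$ be $2r$-regular, and let $\varphi\in\{0,1/2\}$. There
are meshes $Z_\lambda$, $1\le\lambda\le r$, with $Z_r=Z$, such that
\begin{enumerate}[(a)]
\item $Z_\lambda$ is $\lambda$-regular;
\item $|\partial_\lambda\log w_\lambda|\le1/\lambda$ and
$|\partial_\lambda Z_\lambda|\le C_0\log(er)$;
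\item $w_1(x)\ge c\,r\,w(x)$ if $Z(x)/r-\varphi$ is within $0.3$ of an
integer.
\end{enumerate}
\end{lemma}

We call this family the \emph{pinch} of size $r$ and phase $\varphi$.

\begin{proof}
Let $b(z):=\max(0,\frac12+\cos2\pi z)$ and let $\epsilon\le4/9$ be a small
positive constant. Define
\[
q_\lambda:=\bigl(1+\epsilon(r^2/\lambda^2-1)b^2\bigr)^{1/2},\qquad
\gamma_\lambda:=\int_0^1q_\lambda^{-1}\in[1/3,1],
\]
\[
Z_\lambda(x):=\gamma_\lambda^{-1}\int_0^{Z(x)}q_\lambda(z/r-\varphi)^{-1}dz .
\]
Then $w_\lambda=\gamma_\lambda\,q_\lambda(Z/r-\varphi)\,w$.
Apply~\eqref{eq:product} with $R=w^2$, $H=r^{-2}$, and
$S=b(\cdot-\varphi)^2$. It gives
$|(w_\lambda^2)''|\le(2r)^{-2}+C\epsilon\lambda^{-2}$, and (a) follows for
small $\epsilon$. Part (c) follows from
$q_\lambda\ge\sqrt\epsilon\,rb/\lambda$.

As functions of $\lambda$, $q_\lambda$ is non-increasing and
$\lambda q_\lambda$ is non-decreasing. Hence
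$\partial_\lambda\log q_\lambda\in[-1/\lambda,0]$ and
$\partial_\lambda\log\gamma_\lambda\in[0,1/\lambda]$. This is the first
bound in (b). The function
$\partial_\lambda(\gamma_\lambda^{-1}q_\lambda^{-1})$ has mean zero over a
period. Therefore
\[
|\partial_\lambda Z_\lambda|
\le Cr\int_0^1|\partial_\lambda q_\lambda^{-1}|
\le\frac{Cr}{\lambda}\int_{-1/3}^{1/3}
\min\Bigl(1,\frac{\lambda}{\sqrt\epsilon\,rb}\Bigr)\le C_0\log(er),
\]
because $b$ vanishes only to first order at $\pm1/3$.
\end{proof}

\subsection{A recursive schedule of pinches}

We work with $m$-tuples of meshes and two kinds of \emph{blocks}.

A \emph{move of level $k$} is a path of tuples, parametrized by
$\tau\in[0,1]$. Each component must be $M^k$-regular and satisfy
$|\partial_\tau Z|\le M^k$ and $|\partial_\tau\log w|\le1$.

A \emph{core of level $k$} is the excursion from $\lambda=M^k$ to
$\lambda=1$ and back in a pinch of one component. The other components are
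fixed and $M^k$-regular. A core of level zero rests at $\lambda=1$ and is
called a \emph{neck}.

A block of level $k\ge1$ is replaced by the following blocks of level $k-1$,
in the order listed.
\begin{enumerate}
\item For a move, take the $2m$ complete pinches of size $M^{k-1}$ of its
initial tuple, one for each component and phase. Each is a core. Then take
the $M$ equal parts of the move.
\item For a core, cut the descent from $M^k$ to $M^{k-1}$ into $\beta(M-1)$
equal parts. Take these, then the inner core, and then the same parts
reversed. The parts are moves by Lemma~\ref{lem:pinch}.
\end{enumerate}
Start with the constant move of level $K$ whose components are the identity.
Apply the rules down to level zero, and give each final block one unit of
time. This produces a continuous path $(Z^1_\tau,\dots,Z^m_\tau)$.

For a move $\sigma$, let $\bar w^i_\sigma$ be the pointwise maximum of $w^i$
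along its own path, before any replacement. For a core, let it be the width
at its endpoints.

\begin{lemma}
\label{lem:schedule}
Fix $0\le k\le K$. The blocks of level $k$ partition the time interval. Each
lasts between $M^k$ and $M^{k+1}$ units, and at most $2m$ cores occur in a
row. Each unit interval in such a block $\sigma$ can be given numbers
$\Gamma^1,\dots,\Gamma^m\ge1$ so that
\[
w^i_\tau\le\Gamma^i\bar w^i_\sigma\ \text{ on that interval},\qquad
\sum_{\text{unit intervals of }\sigma}\ \prod_i\Gamma^i\le M^{k+1}.
\]
\end{lemma}

\begin{proof}
Both rules produce at least $M$ blocks, end with a move, and have at most
$2m$ cores in a row. This gives the lower bound on the duration and the
statement about cores.

In rule 1, $\bar w$ does not increase. In rule 2, it changes only in the
pinched component. By Lemma~\ref{lem:pinch}(b), it increases by at most the
factor $M$ for the inner core. It increases by at most $M/(1+j/\beta)$ for
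the part on which $\min\lambda=M^{k-1}(1+j/\beta)$. Let $\Gamma^i$ be the
product of these factors for component $i$, from level $k$ down to level
zero.

Let $M^k\alpha_k$ and $M^k\alpha'_k$ be the sums of $\prod_i\Gamma^i$ over a
move and over a core. Then $\alpha_0=\alpha'_0=1$. Since
$\sum_{0\le j<\beta(M-1)}(1+j/\beta)^{-1}\le2\beta\log M$,
\[
\alpha_k=\alpha_{k-1}+\frac{2m}{M}\alpha'_{k-1},\qquad
\alpha'_k\le\alpha'_{k-1}+4\beta(\log M)\,\alpha_{k-1}.
\]
Induction and~\eqref{eq:param} give $\alpha_k\le2$ and
$\alpha'_k\le1+8K\beta\log M\le M$. This bounds the sum, and hence the
duration.
\end{proof}

\subsection{A convex potential}

For the rest of this section we fix one component and omit its index. The
next lemma will provide an invariant measure comparable to length.

\begin{lemma}
\label{lem:potential}
There are functions $g_\tau$ on $\R$, continuous in $\tau$ and affine in
$\tau$ on each unit interval, such that $|g_\tau''|\le M^3$ and
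\begin{align*}
e^{-2}w_\tau^2&\le\partial_\tau g_\tau\le e^2w_\tau^2
&&\text{during moves of level zero},\\
0&\le\partial_\tau g_\tau\le CM^2w_\tau^2&&\text{during necks}.
\end{align*}
\end{lemma}

\begin{proof}
Assign to a move $\sigma$ of level $k$ the function
$G_\sigma:=M^{2k}w_\sigma^2$, where $Z_\sigma$ and $w_\sigma$ are its
initial mesh and width. Then $|G_\sigma''|\le1$.

Let $k\ge1$ and $r=M^{k-1}$. Apply rule 1 to $\sigma$, and then apply only
rule 2 as long as possible. This gives $2m$ necks and at most
$M+4mK\beta M=o(M^2)$ moves $\sigma'$. Each satisfies
$G_{\sigma'}\le e^2r^2w_\sigma^2$. For the $M$ parts of $\sigma$ this holds
because $w_{\sigma'}\le ew_\sigma$. For a part of a pinch at level $j$ it
holds because $w_{\sigma'}\le rM^{-j}w_\sigma$. Thus
$R:=G_\sigma-\sum G_{\sigma'}$ satisfies
\[
0\le R\le M^2r^2w_\sigma^2,\qquad|R''|\le M^2 .
\]
Fix a smooth $1$-periodic $\eta\ge0$, supported within $0.3$ of $\Z$, with
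$\eta(z)+\eta(z-\frac12)=1$. Assign $R\,\eta(Z_\sigma/r-\varphi)$ to the
neck of our component with phase $\varphi$. Assign zero to the necks of the
other components. By Lemma~\ref{lem:pinch}(c), these functions are at most
$CM^2w_\tau^2$ at their necks. By~\eqref{eq:product}, their second
derivatives are $O(M^2)$.

Let $g_0=0$, and let $g$ increase over each unit interval by the function
assigned to it. By induction on the level, its total increase over any move
$\sigma$ is exactly $G_\sigma$. At most $K$ moves of positive level are in
progress at a given time. Group the completed part of each into its moves
$\sigma'$ and its necks. This gives $|g_\tau''|\le CKM^2\le M^3$.
\end{proof}

\subsection{From polygons to transition probabilities}

Let $C_1$ be a large constant and define
\[
\Phi_\tau(x):=\tfrac12x^2+C_1M^{-8}g_\tau(x),\qquad n:=M^{11}.
\]
For large $T$ we have $\frac12\le\Phi''_\tau\le\frac32$. For
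$\tau\in n^{-1}\Z$, let $\Pi_\tau$ be the polygon whose vertices lie on the
graph of $\Phi_\tau$ above the points $Z_\tau^{-1}(yM^{-8})$, $y\in\Z$. To
\emph{cut the corners} of a polygon is to choose one point on each edge and
join the chosen points in order.

\begin{lemma}
\label{lem:cut}
$\Pi_{\tau+1/n}$ is obtained from $\Pi_\tau$ by cutting corners twice. The
first cut uses a point in the left half of each edge.
\end{lemma}

\begin{proof}
Let $\pi_y$ and $\pi'_y$ be the old and new vertices. Let $x$ be the
abscissa of $\pi_y$ and put $h=M^{-8}w_\tau(x)$. Measure abscissas from $x$
and heights from the tangent to $\Phi_\tau$ at $x$. The vertices
$\pi_{y\pm1}$ have coordinates $(\pm h_\pm,k_\pm)$, with
$h_\pm=(1+o(1))h$ and $\frac14h_\pm^2\le k_\pm\le\frac34h_\pm^2$.

Write $\pi'_y=(\delta,H)$. During a neck, $\delta=0$ and $H\ge0$. During a
move, $|\delta|\le2h/M^3$, and Lemma~\ref{lem:potential} gives
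$H\ge cC_1h^2/M^3$. For large $C_1$, in both cases,
\[
h|\delta|\le H\le CC_1h^2/M .
\]
Consequently
$\pi'_y=\pi_y+t_y^+(\pi_{y+1}-\pi_y)+t_y^-(\pi_{y-1}-\pi_y)$ with
\[
t_y^\pm=\frac{Hh_\mp\pm\delta k_\mp}{h_+k_-+h_-k_+}\in[0,1/4].
\]
The recurrence $b_y=t_y^-/(1-a_{y-1})$, $a_y=t_y^+/(1-b_y)$ preserves the
interval $[0,1/2]$. By compactness, it has a solution in that interval on
all of $\Z$. Put $\hat\pi_y=(1-a_y)\pi_y+a_y\pi_{y+1}$. Then
$\pi'_y=(1-b_y)\hat\pi_y+b_y\hat\pi_{y-1}$.
\end{proof}

Number all polygons, including the intermediate ones, by $j=0,1,\dots$.
There are $2n$ steps per unit of time. After shifting the vertex indices,
their abscissas, called \emph{nodes}, satisfy
\[
x_{j+1}(y)\le x_j(y)\le x_{j+1}(y+1).
\]
Let $I_j(y)=[x_j(y),x_j(y+1)]$ be the \emph{cells}, and let $\rho_j(y)\ge0$
be the jump in the slope of polygon $j$ at $x_j(y)$. Let $x$ be a node,
$\tau=j/(2n)$, and $h=M^{-8}w_\tau(x)$. The bounds on $\Phi''$ and
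Lemma~\ref{lem:cut} give the following properties.
\begin{enumerate}[{P}-1]
\item The cells next to $x$ have lengths between $ch$ and $Ch$.
\item The slopes on these cells are $\Phi'_\tau(x)+O(h)$.
\item The jump at $x$ is at most $Ch$, and at least $ch$ if $j$ is even.
\end{enumerate}

Let row $y$ of $P_j$ contain the weights that express $x_j(y)$ as a convex
combination of $x_{j+1}(y)$ and $x_{j+1}(y+1)$. Define also
\[
Q_j(y,y'):=|I_j(y)\cap I_{j+1}(y')|\,/\,|I_{j+1}(y')| .
\]
Write $P_{s,t}=P_s\cdots P_{t-1}$ and $Q_{s,t}=Q_s\cdots Q_{t-1}$. Since
$P_j$ is linear interpolation, the forward difference $\partial$ satisfies
\begin{equation}
\label{eq:intertwine}
\partial P_{s,t}=Q_{s,t}\partial .
\end{equation}

The rows of the $P_j$ define a \emph{forward walk} on nodes, whose position
is a martingale. The columns of the $Q_j$ define a \emph{backward walk} on
cells. The slope on its current cell is a martingale, because the slope of a
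chord is the average of the slopes it spans.

Integrate the second derivative of polygon $j$ against a hat function on the
nodes of polygon $j+1$. The two polygons agree at these nodes, so
integration by parts gives $\rho_jP_j=\rho_{j+1}$. Also,
$\sum_{y'}Q_j(y,y')|I_{j+1}(y')|=|I_j(y)|$. Keeping one term of each
iterated identity yields
\begin{equation}
\label{eq:invariant}
\rho_s(y)P_{s,t}(y,y')\le\rho_t(y'),\qquad
Q_{s,t}(y,y')\,|I_t(y')|\le|I_s(y)| .
\end{equation}

\section{A priori bounds related to the walk}
\label{sec:bounds}

We use Azuma's inequality~\cite{Azuma} in its maximal form. If a martingale
has increments bounded by constants $b_j$, it ever moves a distance $\Delta$
from its initial value with probability at most
$2\exp(-\Delta^2/(2\sum b_j^2))$.

\subsection{An upper bound for the transition probabilities}

\begin{lemma}
\label{lem:spread}
Let $1\le\ell\le T$. There are numbers $\Gamma^i_j\ge1$ such that
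$\Gamma_j:=\prod_i\Gamma^i_j$ has sum at most $3M\ell$ over any $2\ell$
consecutive indices, and
\[
P^i_{s,t}(y,y')\le CM^{14}\Gamma^i_t/\ell,\qquad
Q^i_{s,t}(y,y')\le CM^{14}\Gamma^i_s/\ell
\]
for $s\ge0$, $s+\ell\le t\le T$, and all $i,y,y'$.
\end{lemma}

\begin{proof}
Let $k$ be the largest integer with $(4m+4)nM^{k+1}\le\ell$. Then $k<K$ and
$r:=M^{k-1}\ge c\ell/M^{14}$. If $k<1$, the lemma holds with
$\Gamma^i_j=1$. Otherwise use the numbers of Lemma~\ref{lem:schedule} for
the unit interval that contains step $j$. A block of level $k$ has at most
$\ell/(2m+2)$ steps, and the average of $\Gamma_j$ over it is at most $M$.
This proves the bound on the sums. We now omit $i$.

\emph{The forward walk.} Let $\sigma$ be the last move of level $k$ before
the block containing step $t$. Consider the window from the start of
$\sigma$ to $t$. It meets at most $2m+2$ blocks and so lies in $[s,t]$. The
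functions $\bar w$ of consecutive blocks differ by a factor at most $e$.
Hence, in the window,
\begin{equation}
\label{eq:window}
w_\tau\le C\Gamma w_\sigma,\qquad
\sum_{\text{unit intervals}}\Gamma^2\le CM^{2k+2}.
\end{equation}

Condition on the position $x_0$ at the start of the window. Put
$w_0=w_\sigma(x_0)$, $\Delta=rw_0/50$, and $U=[x_0-\Delta,x_0+\Delta]$.
Since $|w_\sigma'|\le M^{-k}$, we have $w_\sigma=(1+o(1))w_0$ within
$2\Delta$ of $x_0$. Until the walk leaves $U$, its increments are at most
$C\Gamma w_0M^{-8}$ by P-1. The squares of these bounds sum to at most
\begin{equation}
\label{eq:variance}
CnM^{2k+2}M^{-16}w_0^2\le C\Delta^2/M .
\end{equation}
By Azuma's inequality for the stopped walk, it leaves $U$ during the window
with probability at most $2e^{-cM}\le1/r$.

Choose $\varphi$ so that $Z_\sigma(x_0)/r-\varphi$ is within $1/4$ of an
integer. Then Lemma~\ref{lem:pinch}(c) applies throughout $U$ to the pinch
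of $\sigma$ with this phase. Let $j_0$ be the first index of its neck, which
is even. By P-3, every node of polygon $j_0$ in $U$ has
$\rho_{j_0}\ge crw_0M^{-8}$. Every node of polygon $t$ in $U$ has
$\rho_t\le C\Gamma_tw_0M^{-8}$. Apply~\eqref{eq:invariant} between $j_0$ and
$t$. The probability of staying in $U$ and ending at $y'$ is at most
$C\Gamma_t/r$. Adding the exit probability proves the bound for $P$.

\emph{The backward walk.} Now let $\sigma$ be the first move of level $k$
after the block containing step $s$. Use the window from $s$ to the end of
$\sigma$. It lies in $[s,t]$ and satisfies~\eqref{eq:window}. Take the left
endpoint of the current cell as the position. Condition on its value $x_0$
at the end of the window, and define $w_0,\Delta,U,j_0$ as before.

For times $\tau'<\tau$ in the window, $\Phi_\tau-\Phi_{\tau'}$ is
non-negative and its second derivative is at most one in modulus. Within
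$2\Delta$ of $x_0$, Lemma~\ref{lem:potential} and~\eqref{eq:window} bound it
by $C\Delta^2/M^2$. By~\eqref{eq:glaeser}, its derivative there is
$O(\Delta/M)$. Fix one time $\tau_0$ in the window. By P-2, up to and
including the first exit from $U$, the slope seen at position $x$ is
$\Phi'_{\tau_0}(x)+o(\Delta)$. Since $\Phi''_{\tau_0}\ge1/2$, an exit forces
the slope martingale to move by at least $\Delta/4$.

By P-3, its increments have the bounds used in~\eqref{eq:variance}. The exit
probability is thus again at most $1/r$. By P-1, cells with position in $U$
have length at least $crw_0M^{-8}$ at index $j_0$, and at most
$C\Gamma_sw_0M^{-8}$ at index $s$. The second inequality
in~\eqref{eq:invariant} completes the proof.
\end{proof}

\subsection{An upper bound for the gradient}

The \emph{height} of $\xi\in\Z^d$ is $\xi_1+\dots+\xi_d$. If it equals
$mj+i-1$ with $0\le j<T$ and $1\le i\le m$, put
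\[
i(\xi):=i,\qquad\theta_\xi:=P^i_j(\xi_i,\xi_i+1).
\]
At all other heights put $i(\xi)=1$ and $\theta_\xi=1/2$. Let $\nabla v$
denote the differences of $v$ across all edges of $\Z^d$.

\begin{theorem}
\label{thm:lattice}
Let $v$ have finite support contained in the heights $1,\dots,mT-1$, and let
\[
F(\xi):=v(\xi)-\theta_\xi v(\xi+e_{i(\xi)})-(1-\theta_\xi)v(\xi+e_d).
\]
Then $\norm{\nabla v}\le\Lambda\norm F$, where $\Lambda=C(\log T)^{28d+5}$.
\end{theorem}

\begin{proof}
Replacing each term of a unimodal sequence by a convex combination of that
term and the next preserves unimodality. Hence the columns of $P^i_{s,t}$
and the rows of $Q^i_{s,t}$ are unimodal. The total variation of each is
twice its maximum. By~\eqref{eq:intertwine}, these variations are the
absolute column and row sums of $\partial P^i_{s,t}$.

Let $\ell\le t-s<2\ell$. A column of $P^i_{s,t}$ has at most $2\ell$
non-zeros. Lemma~\ref{lem:spread} and
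$\norm Y^2\le\norm Y_1\norm Y_\infty$ give
\[
\norm{\partial P^i_{s,t}}\le CM^{14}\ell^{-1}(\Gamma^i_s\Gamma^i_t)^{1/2},
\qquad\norm{P^i_{s,t}}\le CM^7(\Gamma^i_t)^{1/2}.
\]
Thus $\mathbf P_{s,t}:=P^1_{s,t}\otimes\dots\otimes P^m_{s,t}$ satisfies
\[
\norm{\partial_i\mathbf P_{s,t}}\le
CM^{7d}\ell^{-1}(\Gamma_s\Gamma_t)^{1/2}.
\]
Consider the matrix with entries $(\Gamma_s\Gamma_t)^{1/2}$ for
$\ell\le t-s<2\ell$ and zero elsewhere. The Schur test with the vector
$(\Gamma_j^{1/2})$ bounds its norm by $3M\ell$.

Use $(\xi_1,\dots,\xi_m)$ as coordinates at each height, and let $v_j$ be
the restriction of $v$ to height $mj$. Then
$v_j=\mathbf P_{j,j+1}v_{j+1}+F_j$, where
$\sum_j\norm{F_j}^2\le C\norm F^2$. Since $v_T=0$,
\[
v_s=F_s+\sum_{s<t<T}\mathbf P_{s,t}F_t .
\]
Splitting the sum according to $\ell=1,2,4,\dots$ gives
\[
\Bigl(\sum_{s,i}\norm{\partial_iv_s}^2\Bigr)^{1/2}
\le CM^{7d+1}(\log T)\norm F .
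\]
Finally,
$v(\xi)-v(\xi+e_d)=F(\xi)+\theta_\xi\bigl(v(\xi+e_{i(\xi)})-v(\xi+e_d)\bigr)$,
and the last difference is a difference $\partial_i$ at the next height.
Using this identity at most $m$ times bounds the differences $\partial_i$ at
the intermediate heights. One more use bounds the differences across all
lattice edges.
\end{proof}

\section{Realizing the walk by an ordering}
\label{sec:order}

MIC(0) does not let us choose the probabilities $\theta_\xi$ directly. We
approximate each by a small network in which only the directions of edges
are chosen.

\subsection{Embedding a directed network in the graph}

\begin{lemma}
\label{lem:embed}
There is an integer $R\le C$ with the following property. For every subgraph
$\mathcal N$ of $\Z^d$ there are disjoint connected sets $V_z\subset V$,
$z\in\mathcal N$, with $\iota(Rz)\in V_z$ and $|V_z|\le C$. Exactly one edge
joins $V_z$ to $V_{z'}$ if $zz'$ is an edge of $\mathcal N$, and none does
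otherwise.
\end{lemma}

\begin{proof}
Let $R$ be a multiple of three. For a lattice edge $e=zz'$, map the lattice
points of the segment $[Rz,Rz']$ by $\iota$. Join consecutive images by
shortest paths. Let $W_e$ be the vertex set obtained from the middle third.
Let $U_z$ be the union of the sets obtained from the thirds that contain
$Rz$. For large $R$, any two of these connected sets are at distance at
least three, except for the pairs $U_z,W_e$ with $z\in e$.

Start with $V_z=U_z$. For each edge $e=zz'$ of $\mathcal N$, take a shortest
path from $U_z$ to $U_{z'}$ in the subgraph induced by
$U_z\cup W_e\cup U_{z'}$. Add its first interior vertex to $V_z$ and its
other interior vertices to $V_{z'}$. By minimality, its second edge is the
only edge between the two sets.
\end{proof}

Suppose that $\mathcal N$ is non-empty and has an admissible orientation. We
orient $G$ in three steps, resolving ties by a fixed rule.
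\begin{enumerate}
\item Orient the edge between $V_z$ and $V_{z'}$ as in $\mathcal N$.
\item Choose a root in each $V_z$. Join it by shortest paths inside $V_z$ to
the tails of all edges that leave $V_z$ in step 1. Call the union of these
paths the trunk. Order the other vertices of $V_z$ first, by decreasing
distance to the trunk. Then order the trunk by increasing distance from the
root. Both distances are measured in $V_z$. Direct edges from earlier to
later vertices.
\item Direct all edges between $V':=V\setminus\bigcup V_z$ and $\bigcup V_z$
away from $V'$. Properly color $G$ with the colors $0,\dots,\chi$. Direct
edges inside $V'$ toward the smaller value of
$(\chi+1)\dist(x,\bigcup V_z)+\mathrm{color}(x)$.
\end{enumerate}
The result is admissible. A walk that has entered $\bigcup V_z$ stays there
and follows the arcs of $\mathcal N$. From the root of $V_z$, a directed
path of bounded length leads to each exit. By Lemma~\ref{lem:walk}(a), each
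exit is then taken with probability at least some $p_0=p_0(d,\chi)>0$.

\subsection{A network with prescribed exit probabilities}

Fix an integer $\nu\ge2$ with $(1-p_0)^\nu\le1/2$. Given $0<\delta<1/2$,
choose the least $J$ with $(1-p_0^\nu)^J\le\delta$, and put
$B:=2J+2\nu+2$.

For each $\xi\in\Z^d$, write $(a,b)$ for the point
$B\xi+ae_{i(\xi)}+be_d$. Place the following directed lattice paths in
$\mathcal N$.
\begin{itemize}
\item The \emph{main line} is
$(0,0)\to(0,\nu)\to(2J+1,\nu)\to(2J+1,0)$.
\item The \emph{lower collector} is $(1,0)\to(B,0)$. The \emph{upper
collector} is $(2J-1,2\nu)\to(0,2\nu)\to(0,B)$.
\item Each stage $j=1,\dots,J$ has two \emph{ladders}, one on either side of
the main line. In a ladder, column $2j-1$ leads from the main line to the
collector. Each of its $\nu-1$ interior points also has an arc to column
$2j$, which leads back to the main line.
\end{itemize}
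At each stage we close exactly one ladder by reversing its first arc, so
that it cannot be entered from the main line.

Pieces with different $\xi$ meet only at points of $B\Z^d$. Every choice of
closed ladders gives an admissible orientation. The undirected network does
not depend on these choices, and so we fix the sets $V_z$ and step 3 once.

The point $B\xi$ has one outgoing arc. Let the \emph{hub} $x_\xi$ be the
tail of the corresponding edge of $G$. Every walk that enters $V_{B\xi}$
passes through $x_\xi$. Each branching point that a walk from $x_\xi$ can
reach in its own piece is reached through a unique arc. At such a point, we
take the head of the corresponding edge as the root. The other roots are
chosen by a fixed rule.

\begin{lemma}
\label{lem:coin}
The ladders can be chosen so that, for every $\xi$, the next hub visited
from $x_\xi$ is $x_{\xi+e_{i(\xi)}}$ with a probability within $\delta$ of
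$\theta_\xi$, and is $x_{\xi+e_d}$ otherwise.
\end{lemma}

\begin{proof}
To reach a collector through an open ladder, the walk must take a specified
exit at each of $\nu$ two-way branchings. Otherwise it continues on the main
line or returns to it. A stage therefore removes a fraction between
$p_0^\nu$ and $1/2$ of the probability still on the main line.

Call $\theta_\xi$ and $1-\theta_\xi$ the targets of the lower and upper
collectors. The deficit of a collector is its target minus the probability
it has received. The two deficits add up to the probability on the main
line. At each stage, open the ladder toward the larger deficit. At most half
of the remaining probability is removed, so both deficits stay non-negative.
After $J$ stages their sum is at most $\delta$, which gives the stated
accuracy.

We must check that these choices are not circular, since $\tilde a$ may
depend on the orientation. The pieces of sufficiently low height do not meet
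$\Omega$. There $\tilde a=a$, and each can be treated separately. Treat the
others by increasing height, and the stages of each in order. A branching
point at stage $j$ can be reached only from $V'$, from pieces of lower
height, and from its own piece up to stage $j$. By Lemma~\ref{lem:walk}(b),
later choices do not alter its probabilities.
\end{proof}

\subsection{The bound for the factorization}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Translate $\iota$ so that $\iota(0)$ is within $\chi$ of the center of the
ball. Whatever $B$ is, the hubs in the ball have $|\xi|_1\le CN$. Take
$T=\lceil C'N\rceil$ with $C'$ large. Translate the data $i(\xi),\theta_\xi$
so that Theorem~\ref{thm:lattice} applies to functions supported on these
indices. Put $\delta=c/\Lambda$ with $c$ small. Then $B\le C\log\log T$. Use
the orientation of Lemma~\ref{lem:coin}.

Every vertex is within distance $CB$ of $\bigcup V_z$, and each piece of
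$\mathcal N$ has at most $CB$ points. Hence every directed path reaches a
new hub within $CB$ steps.

Let $u$ be supported in the ball, and put $v(\xi)=u(x_\xi)$. Let
$(Y_j)$ be the walk started at $x$, and let $t\ge1$ be its first positive
time at a hub. The definition of $f$ gives
\begin{equation}
\label{eq:dynkin}
u(x)=\mathbb E\,u(Y_t)+\zeta(x),\qquad
\zeta(x):=\mathbb E\sum_{j<t}f(Y_j).
\end{equation}
The walk never repeats a vertex. By the Cauchy--Schwarz inequality,
\[
\zeta(x)^2\le CB\sum_{\dist(x,y)\le CB}f(y)^2 .
\]
A ball of radius $CB$ contains at most $CB^d$ vertices, and the indices of
its hubs are within bounded distance of one another. Therefore
\[
\sum_\xi\zeta(x_\xi)^2\le CB\norm f^2,\qquad
\norm\zeta^2\le CB^{d+1}\norm f^2 .
\]

Apply~\eqref{eq:dynkin} at the hubs. By Lemma~\ref{lem:coin}, the residual
$F$ of Theorem~\ref{thm:lattice} satisfies
$\norm F\le CB^{1/2}\norm f+C\delta\norm{\nabla v}$. That theorem and the
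choice of $\delta$ give
\[
\norm{\nabla v}\le C\Lambda B^{1/2}\norm f .
\]
Next apply~\eqref{eq:dynkin} at the two ends of an edge of $G$. Both
expectations are averages of $v$ over a lattice cube of bounded size. Their
squared difference is at most $C$ times the sum of the squared differences
of $v$ in that cube. Each lattice edge is used by at most $CB^d$ edges of
$G$. Thus
\[
\mathcal E(u)\le CB^d\norm{\nabla v}^2+C\norm\zeta^2
\le CB^{d+1}\Lambda^2\norm f^2\le C(\log N)^{56d+11}\norm f^2 .
\]
Since $56d+11\le62d$, this proves~\eqref{eq:goal}, and
Lemma~\ref{lem:walk} gives the stated bounds.

If $G$ has no triangles, then $\tilde a=a$ for all $\Omega$ and $\mu$. The
orientation then depends on neither, and any ordering of the ball compatible
with it serves for all of them.
\end{proof}

\begin{remark}
Suppose that a stiffness matrix $A'$ has been sparsified, in the spirit
of~\cite{Jhurani}, to a matrix $A$ covered by Theorem~\ref{thm:main}, with
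$A\preceq A'\preceq\kappa_0A$. Then $X$ preconditions $A'$ with condition
number at most $C\kappa_0(\log N)^{62d}$. Replacing an exact solve with $A$
by two triangular solves without fill thus costs only a polylogarithmic
factor.
\end{remark}

\end{document}
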